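# Gaussian approximation of thresholded covariance matrix estimates for stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law of the hard-thresholded sample autocovariance matrix, computed from all lags of one series of length $T$. The process is a smooth, possibly nonlinear, function of i.i.d. normal innovations. We assume all moments, summable derivatives, a nondegenerate Bartlett covariance and mildly sparse autocovariances. Let the threshold be $(2\beta\sigma^2\log T/T)^{1/2}$, where $\sigma^2$ is the sum of the squared autocovariances. The total variation distance between the estimate and its counterpart built from a normal vector tends to zero if $\beta>1/3$, and to one if $\beta<1/3$. The first statement follows from a bound for lag-dependent thresholds, which counts additive triples among the retained lags. As an application we find the order of the operator norm error under polynomial decay of the autocovariances. The main tool is an integration by parts formula restricted to the random set of retained lags.

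## 1. Introduction

Eighty years ago Bartlett (1946) computed the covariances of the sample autocovariances of a stationary series. The correlogram has been read ever since as if it were a normal vector with those covariances: a band is drawn around zero, and the lags that leave the band are retained.

Let $(X_t)$ be stationary with mean zero, autocovariances $\gamma_k$ and covariance matrix $\Sigma_T=(\gamma_{s-t})_{1\le s,t\le T}$. Put
$$
\hat\gamma_k=\frac1T\sum_{t=1}^{T-k}X_tX_{t+k},\qquad U=(\sqrt T\hat\gamma_k)_{0\le k<T},\qquad \mu=\mathbb EU,\qquad V=\operatorname{Cov}(U),
$$
and let $Z\sim N(\mu,V)$. The thresholded estimate $\hat\Gamma_T$ of $\Sigma_T$ is the symmetric Toeplitz matrix with diagonal $\hat\gamma_0$ and off-diagonal entries $\hat\gamma_k\mathbf 1\{|\hat\gamma_k|\ge A_T\}$. We write the threshold as
$$
A_T=\sqrt{2\beta\sigma^2\log T/T},\qquad \sigma^2=\sum_{h\in\mathbb Z}\gamma_h^2. \tag{1}
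$$
Let $\Gamma^Z_T$ be the same matrix with $Z_k/\sqrt T$ in place of $\hat\gamma_k$.

Xiao and Wu (2012) introduced $\hat\Gamma_T$, following the work of Bickel and Levina (2008) on independent samples. They bounded its operator norm error for a large value of $\beta$. They asked whether their rate can be improved, and how the largest eigenvalues of the estimated matrices are distributed. Minimax rates for Toeplitz matrices were later found by Cai, Ren and Zhou (2013).

The distributional results known to us concern particular statistics. Xiao and Wu (2011) obtained a Gumbel limit for the maximum deviation over a growing range of lags. Zhang, Paparoditis and Politis (2021) gave Gaussian approximations for simultaneous inference, and Anastasiou and Kley (2023) gave Wasserstein bounds. Such results do not determine the law of $\hat\Gamma_T$. When $\beta<1$, about $T^{1-\beta}$ lags are retained by chance, and they are selected by the same data that determine their values.

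In this paper we approximate the whole law. Under the smoothness, nondegeneracy and sparsity conditions (A)–(C) below,
$$
d_{\rm TV}(\hat\Gamma_T,\Gamma_T^Z)\longrightarrow
\begin{cases}0,&\beta>1/3,\\ 1,&0<\beta<1/3.\end{cases}
$$
Thus the $T^{2/3-\epsilon}$ largest sample autocovariances, together with their lags, behave as the normal model predicts, and the exponent $2/3$ is sharp. The conclusion covers all statistics of $\hat\Gamma_T$ at once, including its eigenvalues, eigenvectors and sparsity pattern.

The constant $1/3$ has an arithmetic origin. The cumulant of $U_j,U_k,U_l$ has order $T^{-1/2}$ when $j+k=l$. About $T^{2-3\beta}$ such triples are retained, and their combined bias becomes visible when this number exceeds $T$. The hard part is to show that no other feature of the data is visible earlier.

The closest analogues are in random matrix theory. Jiang and Li (2015), Bubeck, Ding, Eldan and Rácz (2016) and Chételat and Wells (2019) approximated Wishart matrices in total variation. Thresholding a Gram matrix gives a random geometric graph, for which see also Brennan, Bresler and Nagaraj (2020) and Liu, Mohanty, Schramm and Yang (2022). Our test for $\beta<1/3$ adapts the signed triangle statistic of Bubeck et al. These papers start from many independent vectors, whereas we have one dependent series and as many lags as observations.

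We combine the cumulant expansion of Nourdin and Peccati (2010) with Malliavin integration by parts. The latter is a standard route to total variation bounds in fixed dimension [e.g., Nourdin and Poly (2013)]. Here we invert the Malliavin matrix only on the random set of lags that are nearly retained. This requires a restricted isometry property, which we prove by the entropy method of Rudelson and Vershynin (2008). For convolution with an i.i.d. sub-Gaussian sequence, a property of this kind was proved by Krahmer, Mendelson and Rauhut (2014).

Section 2 states the general approximation theorem, and Section 3 applies it to $\hat\Gamma_T$. Section 4 collects moment inequalities. Sections 5 and 6 prove the general theorem, Section 7 treats $\beta<1/3$, and Section 8 concludes.

We use the following notation. The symbol $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\lambda(\cdot)$ is the operator norm, and $\|\cdot\|_p$ is the $\mathcal L^p$ norm. For $x\in\mathbb R^T$ let $\|x\|_{\mathbb T}=\max_\theta|\sum_tx_te^{it\theta}|$. Up to an absolute factor, this maximum may be taken over a grid of $4T$ frequencies [Xiao and Wu (2012), Lemma 3].

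We write $Y\prec b$, or $Y=O_\prec(b)$, if $\|Y\|_p\le C_{p,\epsilon}T^\epsilon b$ for all $p$ and all $\epsilon>0$, uniformly in any other parameters. Such bounds can be multiplied, and they survive maxima over polynomially many variables. They imply $P(|Y|>T^\epsilon b)=O(T^{-\ell})$ for every $\ell$. The letter $\xi$ denotes a nonnegative variable with $\xi\prec1$, which may change from line to line.

## 2. Gaussian approximation of thresholded autocovariances

Let $X_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$ and $\mathbb EX_t=0$, where the $\varepsilon_j$ are i.i.d. standard normal. They may also be normal vectors of fixed dimension, in which case sums over $j$ include the coordinates. Let $\partial_j$ be the Malliavin derivative with respect to $\varepsilon_j$, and set
$$
[F]_{r,p}=\sum_{j_1,\ldots,j_r}\|\partial_{j_1}\cdots\partial_{j_r}F\|_p,\qquad [F]_{0,p}=\|F\|_p .
$$
We impose two conditions.

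**(A)** $X_0$ has Malliavin derivatives of all orders, and $\Theta_{r,p}:=[X_0]_{r,p}<\infty$ for all $r\ge0$ and $p\ge2$.

**(B)** For some $c_0>0$, we have $w^\top Vw\ge c_0\sum_k(1-k/T)w_k^2$ for all $T$ and $w$.

Write $X=(X_1,\ldots,X_T)^\top$. Then $w^\top U=\frac12X^\top H_wX$, where $H_w$ is the symmetric Toeplitz matrix with diagonal $2w_0/\sqrt T$ and off-diagonal entries $w_k/\sqrt T$. By Parseval's identity,
$$
|H_w|\le2|w|,\qquad \lambda(H_w)\le 2T^{-1/2}\|w\|_{\mathbb T},\qquad |H_wx|\le2T^{-1/2}|w|\,\|x\|_{\mathbb T}. \tag{2}
$$

**Remark 1.** Condition (A) is a differential version of the short-range dependence condition of Wu (2005). It imposes no rate of decay. After centering, it is preserved by sums, products, absolutely summable filters and smooth maps whose derivatives grow polynomially. Some smoothness is necessary, since a discrete $\hat\gamma_0$ is at distance one from any nondegenerate normal variable.

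Both conditions hold for $X_t=\sum_jc_j\omega_{t-j}$ if $\sum|c_j|<\infty$, the spectral density is positive, and $\omega_j$ is a centered smooth function of $\varepsilon_j$ with all derivatives in every $\mathcal L^p$. Normal, uniform, exponential and lognormal innovations are examples. To check (B), note that $\omega_0$ takes more than two values. Hence $\operatorname{Var}(\omega^\top B\omega+b^\top\omega)\ge c|B|^2$ for every symmetric $B$ and every $b$. For the form $w^\top U$ we have $|B|\ge c\lambda_{\min}(\Sigma_T)|H_w|$, which gives (B). By conditioning, both conditions remain valid when any independent process satisfying (A) is added.

For thresholds $a_k\in[0,\infty]$, define $\mathcal T(u)=(u_k\mathbf 1\{|u_k|\ge a_k\})_{0\le k<T}$. Let $p_k=P(|Z_k|\ge a_k)$, with $p_k=0$ for $k\ge T$, and put
$$
N_1=1+\sum_{k\ge0}p_k,\qquad N_3=\max_{h\in\mathbb Z}\ \sum_{j,k,l\in\mathbb Z:\ j+k+l=h}p_{|j|}\,p_{|k|}\,p_{|l|}.
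$$

**Theorem 1.** *Assume (A) and (B). Let $\eta>0$, and suppose that $a_k=\infty$ for $k>(1-\eta)T$. Then for every $\epsilon>0$,*
$$
d_{\rm TV}\big(\mathcal T(U),\mathcal T(Z)\big)\le CT^\epsilon\sqrt{\frac{N_1+N_3}{T}},
$$
*where $C$ depends only on $\epsilon$, $\eta$, $c_0$ and the numbers $\Theta_{r,p}$.*

The proof is in Section 6.

**Remark 2.** The process may change with $T$ if these constants stay fixed, so its large autocovariances may sit at lags of order $T$. Banding at lag $B\le T/2$ is the case $a_k=0$ for $k\le B$ and $a_k=\infty$ otherwise. The bound is then $CT^\epsilon B/\sqrt T$.

## 3. Thresholded covariance matrix estimates

In this section the process is fixed and all lags are used. We add a sparsity condition.

**(C)** $\gamma_k=O(k^{-1/2})$, and $\#\{k:|\gamma_k|\ge x\}=O(x^{-\vartheta})$ as $x\downarrow0$, for some $0<\vartheta<1$.

It holds with $\vartheta=1/(1+\alpha)$ if $\gamma_k=O(k^{-1-\alpha})$ for some $\alpha>0$.

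**Theorem 2.** *Assume (A), (B) and (C), and let $A_T$ be given by (1).*

*(i) If $\beta>1/3$, then for every $\epsilon>0$,*
$$
d_{\rm TV}(\hat\Gamma_T,\Gamma^Z_T)\le CT^\epsilon\big(T^{(1-3\beta)/2}+T^{-\beta/2}+T^{(\vartheta-1)/2}\big).
$$
*In particular the distance tends to zero.*

*(ii) If $0<\beta<1/3$, then $d_{\rm TV}(\hat\Gamma_T,\Gamma^Z_T)\to1$.*

Part (ii) is proved in Section 7.

*Proof of Theorem 2(i).* Put $a=\sqrt TA_T$. Expanding fourth moments in cumulants gives
$$
\Big|V_{kk}-\sum_{|h|<T-k}\frac{T-k-|h|}{T}\gamma_h^2\Big|\le\Big(1-\frac kT\Big)r_k, \tag{3}
$$
where $r_k=\sum_h\{|\gamma_{h+k}\gamma_{h-k}|+|\operatorname{cum}(X_0,X_k,X_h,X_{h+k})|\}$. By Lemma 5 below, $\sum_kr_k<\infty$.

Let $\eta<1/2$. For $k>(1-\eta)T$ we have $V_{kk}\le C\eta$ and $\mu_k=O(1)$. If $\eta$ is small, Lemma 7(i) shows that, with probability $1-O(T^{-1})$, no such lag is retained in either model. We may therefore set $a_k=\infty$ at these lags, $a_0=0$, and $a_k=a$ otherwise.

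Call $k$ *exceptional* if $k=0$, $|\mu_k|>1$ or $r_k>1/\log T$. By (C), the number $s$ of exceptional lags satisfies $s\prec T^{\vartheta/2}$. At every other lag $p_k\prec T^{-\beta}$. Hence
$$
N_1\prec s+T^{1-\beta},\qquad N_3\prec s^2+sT^{1-2\beta}+T^{2-3\beta}\prec s^2+T^{2-3\beta},
$$
and Theorem 1 applies. ∎

**Remark 3.** For i.i.d. data $V$ is diagonal. Theorem 2 then says that the $T-1$ thresholded sample autocovariances are asymptotically independent in total variation when $\beta>1/3$.

As an application we turn to the question of rates. Let $R_T=(\log T/T)^{\alpha/(2+2\alpha)}$, the upper bound in Theorem 5 of Xiao and Wu (2012).

**Theorem 3.** *Assume (A) and (B), and suppose that $\gamma_k>0$ and $\gamma_k\asymp k^{-1-\alpha}$ for $k\ge1$, where $\alpha>0$. Let $\beta>1/3$. There are $c,C>0$ such that for every $\epsilon>0$, with probability tending to one,*
$$
cR_T+T^{-\beta/2-\epsilon}\le\lambda(\hat\Gamma_T-\Sigma_T)\le CR_T+T^{-\beta/2+\epsilon}.
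$$

Thus no $\beta>1/3$ improves on $R_T$. The rate is attained as soon as $\beta$ also exceeds $\alpha/(1+\alpha)$, although polynomially many lags may then be retained by chance.

*Proof.* By Theorem 2(i) we may use the Toeplitz matrix with entries $Y_k/\sqrt T$, where $Y=\mathcal T(Z)$ and the $a_k$ are as in the last proof. Let $k_0=\lceil A_T^{-1/(1+\alpha)}\rceil$, so that $R_T\asymp k_0A_T$ and $s\prec k_0$.

Both $Y_k$ and $Z_k-Y_k$ are odd functions of $Z_k$ that are nonnegative on $[0,\infty)$. Since $\mu_k\ge0$, both have nonnegative mean. Therefore
$$
0\le\gamma_k-\mathbb EY_k/\sqrt T\le\min(\gamma_k,A_T)+k\gamma_k/T. \tag{4}
$$
Summing over $k$ shows that the bias has operator norm $O(R_T)$.

On the lags $k\le(1-\eta)T$ we have $V\le c_1\operatorname{diag}(V)$, by (B) and Lemma 6. Theorem 1 of Chen, Dafnis and Paouris (2015) then gives $\mathbb E\prod_kf_k(Z_k)\le\prod_k\|f_k(Z_k)\|_{c_1}$ for nonnegative $f_k$. For a set $I$ of lags, put
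$$
\bar Y_k=Y_k-\mathbb EY_k,\qquad n_I=1+\sum_{k\in I}\mathbb E\big[\bar Y_k^2e^{c_1|\bar Y_k|/a}\big].
$$
Let $|x_k|\le1$. From $e^x\le1+x+x^2e^{|x|}$ we obtain $\mathbb E\exp\{\sum_Ix_k\bar Y_k/(a\sqrt{n_I})\}\le C$. Consequently
$$
\sum_{k\in I}x_k\bar Y_k\prec\sqrt{n_I}. \tag{5}
$$
Each term of $n_I$ is $O(a^2)$, and by Hölder's inequality the nonexceptional terms are $O_\prec(T^{-\beta})$. The centered matrix therefore has norm at most
$$
2T^{-1/2}\|\bar Y\|_{\mathbb T}\prec\sqrt{k_0/T}+T^{-\beta/2}.
$$
Since $\sqrt{k_0/T}\le CR_Tk_0^{-1/2}$, the upper bound follows.

For the lower bound take $n=Kk_0$, with $K$ a large fixed integer. Evaluate the quadratic form of the error at the unit vector that is constant on $\{1,\ldots,n\}$ and zero elsewhere. Up to sign it equals
$$
\sum_{|k|<n}(1-|k|/n)\big(\gamma_k-Y_{|k|}/\sqrt T\big).
$$
Every term has nonnegative mean by (4). For $n/4\le k\le n/2$ we have $\mu_k\le a/2$, so $\mathbb EY_k=o(1)$, while $\sqrt T\gamma_k\asymp a$. The mean of the sum is thus at least $cR_T$. Its fluctuation is $O_\prec(\sqrt{k_0/T})$ by (5). This suffices if $\beta\ge1$.

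If $\beta<1$, consider the nonexceptional lags between $T/\log T$ and $2T/\log T$. By (3), each has $p_k=T^{-\beta+o(1)}$. The argument for (5), applied to indicators, shows that $T^{1-\beta+o_P(1)}$ of them are retained. Each contributes at least $A_T^2/4$ to the squared norm of the first column of the error. ∎

**Remark 4.** The count in the last paragraph uses only (A)–(C). Take $\beta$ slightly larger than $1/3$. With probability tending to one, the $T^{2/3-\epsilon}$ sample autocovariances of largest modulus, and their lags, can then be read from $\hat\Gamma_T$. So they obey the normal model in total variation. For $T^{2/3+\epsilon}$ of them this is false: they determine $\hat\Gamma_T$ for some $\beta<1/3$, by Lemma 8 and the bound on $N_1$ above.

## 4. Moment inequalities

In Sections 4–6 we assume the conditions of Theorem 1. Write $S=U-\mu$ and $Z=\mu+V^{1/2}\zeta$, where $\zeta$ is a standard normal vector independent of the innovations. Let $D$ be the Malliavin derivative in $(\varepsilon,\zeta)$, with values in a Hilbert space $\mathcal H$, and let $\|F\|_{r,p}=\sum_{i\le r}\|\,|D^iF|\,\|_p$. We interpolate along
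$$
U_\tau=\mu+S\cos\tau+V^{1/2}\zeta\sin\tau,\qquad J=DU_\tau,\qquad 0\le\tau\le\pi/2.
$$
We use three known facts about smooth functionals.

**(F1)** The adjoint $\delta$ of $D$ satisfies $\|\delta u\|_{r,p}\le C_{r,p}\|u\|_{r+1,p}$ for $1<p<\infty$. This holds for functionals with values in a Hilbert space, with constants independent of its dimension [Nualart (2006), Proposition 1.5.7].

**(F2)** Let $F$ take values in a finite-dimensional space with a seminorm $\mathsf N$. Then $\|\mathsf N(F-\mathbb EF)\|_p\le\frac\pi2\|\mathsf N(DF\cdot\varepsilon')\|_p$, where $\varepsilon'$ is an independent copy of the underlying normal sequence [Pisier (1986), Theorem 2.2]. For scalar $F$ this gives $\|F-\mathbb EF\|_p\le C_p\|\,|DF|\,\|_p$. Also $\operatorname{Var}F\le\mathbb E|DF|^2$.

**(F3)** Let $P_u$ be the Ornstein–Uhlenbeck semigroup, and put $\mathcal K(F,G)=\sum_j(\int_0^\infty e^{-u}P_u\partial_jF\,du)\,\partial_jG$. Then $\operatorname{Cov}(F,G)=\mathbb E\mathcal K(F,G)$. If $F_1=F$ and $F_{q+1}=\mathcal K(F_q,F)$, the $q$th cumulant of $F$ is $(q-1)!\,\mathbb EF_q$ [Nourdin and Peccati (2010)].

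For a random operator $F:E\to E'$ between Hilbert spaces, regard $D^rF$ as the operator $v\mapsto D^r(Fv)$ from $E$ to $\mathcal H^{\otimes r}\otimes E'$. Call $F$ *tame* if $\lambda(D^rF)\prec1$ for every $r\ge0$. Tensoring with an identity preserves operator norms. Hence, by the Leibniz rule, sums and products of tame operators are tame. So is $F^{-1}$, if $F$ is tame and $\lambda(F^{-1})\prec1$.

Consider the array $(\partial_{j_1}\cdots\partial_{j_r}X_t)$ with $1\le t\le T$. Fix one of its $r+1$ indices and sum the absolute entries over the others. Let $\xi_r$ be the supremum of all such sums.

**Lemma 4.** *We have $\xi_r\prec1$ for $r\ge1$, and $\|X\|_{\mathbb T}\prec\sqrt T$. The operators $J$ and $J^\top$ are tame.*

*Proof.* By stationarity each of the sums has $\mathcal L^p$ norm at most $\Theta_{r,p}$, and these norms add up to at most $(r+1)T\Theta_{r,p}$. Thus $\mathbb E\xi_r^p\le(r+1)T\Theta_{r,p}^p$ for every $p$, so $\xi_r\prec1$. By the Schur test, the array has operator norm at most $\xi_r$ when any one index is set against the rest. So $DX$ and $(DX)^\top$ are tame. The bound on $\|X\|_{\mathbb T}$ follows from (F2) on a grid of frequencies.

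We have $(DS)^\top=(DX)^\top L$, where $Lw=H_wX$. By (2), $\lambda(L)\prec1$, and $|D^r(Lw)|\le\xi_r|H_w|\le2\xi_r|w|$ for $r\ge1$. The $k$th coordinate of $L^\top y$ is $(H_{e_k}y)^\top X$, whose $r$th derivative has norm at most $2\xi_r|y|/\sqrt T$. Hence $L$ and $L^\top$ are tame. Finally, $\lambda(V)\prec1$ by (F2). ∎

By (F2) and Lemma 4, for smooth $\phi$ with bounded gradient,
$$
|\nabla\phi(U_\tau)|\prec b\quad\Longrightarrow\quad\phi(U_\tau)-\mathbb E\phi(U_\tau)\prec b. \tag{6}
$$

Let $\kappa_q$ be the $q$th cumulant tensor of $S$. Define random tensors by $K_1=S$ and
$$
K_{q+1}(k_1,\ldots,k_{q+1})=\mathcal K\big(K_q(k_1,\ldots,k_q),S_{k_{q+1}}\big).
$$

**Lemma 5.** *The joint cumulants of $(X_t)$ of each order are absolutely summable when one time is held fixed. For $q\ge2$, every entry of $K_q$ satisfies $[K_q(k)]_{r,p}\le CT^{1-q/2}$. If $n\ge3$ and $\psi$ has bounded derivatives of all orders, then*
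$$
-\frac{d}{d\tau}\mathbb E\psi(U_\tau)=\sin\tau\Big\{\sum_{q=3}^{n-1}\frac{\cos^{q-1}\tau}{(q-1)!}\langle\kappa_q,\mathbb E\nabla^q\psi(U_\tau)\rangle+\cos^{n-1}\tau\;\mathbb E\langle K_n,\nabla^n\psi(U_\tau)\rangle\Big\}. \tag{7}
$$

*Proof.* The operator $P_u$ contracts $\mathcal L^p$, and $\partial_jP_u=e^{-u}P_u\partial_j$. Therefore
$$
[\mathcal K(F,G)]_{r,p}\le\sum_{i=0}^r\binom ri\sum_j[\partial_jF]_{i,2p}\,[\partial_jG]_{r-i,2p}. \tag{8}
$$
Note that $\sum_j[\partial_jF]_{i,p}=[F]_{i+1,p}$. Stationarity gives $\sum_t[\partial_jX_t]_{r,p}\le\Theta_{r+1,p}$. By the product rule, $[\partial_jS_k]_{r,p}\le CT^{-1/2}$ and $[S_k]_{r+1,p}\le CT^{1/2}$. The bound on $K_q$ now follows from (8) by induction.

Next apply (8) with $G=X_t$ and sum over $t$. Starting from $F=X_0$, this shows that the iterated brackets of $X_0,X_{t_2},\ldots,X_{t_q}$ have absolutely summable means. By (F3) and polarization, the joint cumulant is $(q-1)!$ times the symmetrization of these means. This proves the first claim. In the same way, the symmetrization of $\mathbb EK_q$ is $\kappa_q/(q-1)!$.

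Finally, with all derivatives of $\psi$ evaluated at $U_\tau$,
$$
\frac d{d\tau}\mathbb E\psi=-\sin\tau\,\mathbb E\langle S,\nabla\psi\rangle+\sin\tau\cos\tau\,\langle V,\mathbb E\nabla^2\psi\rangle .
$$
By (F3), $\mathbb E\langle K_q,\nabla^q\psi\rangle=\langle\mathbb EK_q,\mathbb E\nabla^q\psi\rangle+\cos\tau\,\mathbb E\langle K_{q+1},\nabla^{q+1}\psi\rangle$. Iterate, using $\mathbb EK_1=0$ and $\mathbb EK_2=V$. ∎

For a set $\mathcal A$ of lags, let $|\kappa_q|_{\mathcal A}$ be the norm of the restriction of $\kappa_q$ to $\mathcal A^q$. Let $n_q(\mathcal A,h)$ be the number of integer solutions of $k_1+\cdots+k_q=h$ with all $|k_i|\in\mathcal A$. Stars denote convolution powers.

**Lemma 6.** *We have $\max_j\sum_k|V_{jk}|\le C$. For every $\mathcal A$,*
$$
|\kappa_3|_{\mathcal A}^2\le\frac CT\Big\{\#\mathcal A+\sum_h|\gamma|^{*3}(h)\,n_3(\mathcal A,h)\Big\},\qquad |\kappa_q|^2_{\mathcal A}\le\frac{C}{T^2}\,n_4(\mathcal A,0)\quad(q\ge4).
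$$

*Proof.* The cumulant of the products $X_{t_i}X_{t_i+k_i}$, $1\le i\le q$, is a sum over indecomposable partitions $\nu$ of the $2q$ factors. The term for $\nu$ is the product of the cumulants of its blocks [Brillinger (1975), Theorem 2.3.2]. Partitions with a singleton contribute nothing. View $\nu$ as a connected multigraph whose vertices are the blocks and whose edges are the $q$ products.

The contribution of $\nu$ to $|\kappa_q(k)|$ is at most $T^{1-q/2}b_\nu(k)$. Here $b_\nu(k)$ is the sum of the absolute terms over $t_2,\ldots,t_q\in\mathbb Z$, with $t_1=0$.

Fix the lags on a spanning tree. All $2q$ times are then determined by the relative positions within the blocks. By Lemma 5, the sum of $b_\nu(k)$ over the remaining lags is at most $C$. In particular $b_\nu\le C$, and the case $q=2$ gives the claim about $V$.

If $\nu$ is not a pairing, it has at most $q-1$ vertices, so
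$$
\sum_{k\in\mathcal A^q}b_\nu(k)\le C(\#\mathcal A)^{q-2}. \tag{9}
$$
If $\nu$ is a pairing, the graph is a cycle, and $b_\nu(k)=|\gamma|^{*q}(\pm k_1\pm\cdots\pm k_q)$ with signs determined by $\nu$. This proves the case $q=3$. For $q\ge4$, use $(\#\mathcal A)^2\le n_4(\mathcal A,0)$ and $n_q(\mathcal A,h)\le(2T)^{q-4}n_4(\mathcal A,0)$. The last inequality follows by Fourier inversion. ∎

For $b\ge0$ put $\mathcal A_\tau(b)=\{k:|U_{\tau,k}|\ge a_k-b\}$. Choose smooth functions $\chi_{k,b}$, with derivatives of each order bounded uniformly, such that
$$
\mathbf 1\{|x|\ge a_k-b\}\le\chi_{k,b}(x)\le\mathbf 1\{|x|\ge a_k-b-1\}.
$$

**Lemma 7.** *Fix $b$ and an integer $\ell\ge1$, and let $I$ be a set of boundedly many lags.*

*(i) For arbitrary thresholds, with no restriction at the last lags,*
$$
P\big(I\subset\mathcal A_\tau(b)\big)\le CP\big(I\subset\mathcal A_{\pi/2}(b+2\ell)\big)+CT^{-\ell}.
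$$

*(ii) If $I\subset[0,(1-\eta)T]$ and $|V_{jk}|\le1/\log T$ for distinct $j,k\in I$, then*
$$
P\big(I\subset\mathcal A_\tau(b)\big)\prec\prod_{k\in I}p_k+T^{-\ell}.
$$

*Proof.* Let $\Pi(b)=\sup_\tau P(I\subset\mathcal A_\tau(b))$. Apply (7) to $\psi(u)=\prod_{k\in I}\chi_{k,b}(u_k)$ with $n=2\ell+2$. The entries of $\kappa_q$ are $O(T^{-1/2})$ for $q\ge3$, so
$$
\Pi(b)\le P\big(I\subset\mathcal A_{\pi/2}(b+1)\big)+CT^{-1/2}\Pi(b+1)+CT^{-\ell}.
$$
Iterating $2\ell$ times proves (i).

In (ii) the variances are bounded above and below. At a cost of $O(T^{-\ell})$ we may restrict $(Z_k)_{k\in I}$ to the box $|z_k-\mu_k|\le C\sqrt{\log T}$. There the joint density is at most a constant times the product of the marginal densities. A bounded shift changes each marginal density by a factor $\exp\{O(\sqrt{\log T})\}\prec1$. Now use (i). ∎

**Lemma 8.** *Let $\mathcal A=\mathcal A_\tau(2)$. Then $\#\mathcal A\prec N_1$, and $\mathbb E|\kappa_q|_{\mathcal A}^2\prec(N_1+N_3)/T$ for every $q\ge3$.*

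*Proof.* The function $\phi(u)=\{1+\sum_k\chi_{k,2}(u_k)^2\}^{1/2}$ has bounded gradient, and $\mathbb E\phi(U_\tau)^2\prec N_1$ by Lemma 7. By (6), $\#\mathcal A\le\phi(U_\tau)^2\prec N_1$.

Call two lags $j,k$ *linked* if $j=k$ or $|V_{jk}|>1/\log T$. By Lemma 6, each lag is linked to $O(\log T)$ lags. At most $C(\#\mathcal A)^{q-2}\log T$ of the solutions counted by $n_q$ therefore contain a linked pair. Lemma 7(ii) applies to all the other solutions. Hence
$$
\mathbb En_3(\mathcal A,h)\prec N_1+N_3,\qquad \mathbb En_4(\mathcal A,0)\prec N_1(N_1+N_3).
$$
Since $N_1\le2T$, Lemma 6 completes the proof. ∎

## 5. A restricted isometry property

Let $M=DS(DS)^\top$. By (F2), $\mathbb EM\ge V$. The next lemma controls $M-\mathbb EM$ on all sparse vectors at once, so it applies to a set of lags chosen by the data.

**Lemma 9.** *For $1\le s\le T$ let $\mathcal W=\{w:|w|\le1,\ \sum_k|w_k|\le\sqrt s\}$. Then*
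$$
\sup_{w\in\mathcal W}|w^\top(M-\mathbb EM)w|\prec\sqrt{s/T}.
$$

*Proof.* Put $G=DX(DX)^\top$, $y_w=H_wX$ and $m_w=\mathbb E(Gy_w)$. Then $F_w:=w^\top Mw=y_w^\top Gy_w$, and
$$
\tfrac12DF_w=(DX)^\top H_wGy_w+\mathsf B(y_w,y_w),\qquad \mathsf B(y,y')_i=\sum_{t,j}y_t\,\partial_i\partial_jX_t\,\big((DX)^\top y'\big)_j .
$$
The Schur test and Lemma 4 give
$$
|\mathsf B(y,y')|\le\xi\min\big(|y|_\infty|y'|,\ |y|\,|y'|_\infty\big).
$$

Let $w,w'\in\mathcal W$ and $v=w-w'$. Write
$$
H_wGy_w-H_{w'}Gy_{w'}=H_vGy_w+H_{w'}(Gy_v-m_v)+H_{w'}m_v .
$$
Apply the second inequality of (2) to the first and last terms, and the third inequality to the middle term. This yields
$$
|DF_w-DF_{w'}|\le\xi\big(T^{-1/2}\|v\|_*+\sqrt{s/T}\,|m_v|\big), \tag{10}
$$
where
$$
\|v\|_*=\max\big\{\|v\|_{\mathbb T},\ \sqrt T|y_v|_\infty,\ \|Gy_v-m_v\|_{\mathbb T}\big\}.
$$
Given the innovations, $\|\cdot\|_*$ is equivalent to the maximum modulus of $O(T)$ linear functionals. We claim that
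$$
\max_k\|e_k\|_*\prec1,\qquad\sum_k|m_{e_k}|\le C. \tag{11}
$$

In the first claim only the third term of $\|e_k\|_*$ needs comment. If $|x|_\infty\le1$, then
$$
D(x^\top Gy_{e_k})=(DX)^\top H_{e_k}Gx+\mathsf B(x,y_{e_k})+\mathsf B(y_{e_k},x)
$$
has norm $O_\prec(1)$. Apply (F2) to the sine and cosine vectors $x$ on the frequency grid.

For the second claim, extend $G_{tu}=\langle DX_t,DX_u\rangle$ to all integers. By stationarity,
$$
|m_{e_k}|\le\sum_{u\in\mathbb Z}\sum_\pm|\operatorname{Cov}(G_{0u},X_{u\pm k})|.
$$
By (F3), $\sum_t|\operatorname{Cov}(F,X_t)|\le\Theta_{1,2}[F]_{1,2}$ for any smooth $F$. Also $\sum_u[G_{0u}]_{1,2}\le2\Theta_{1,4}\Theta_{2,4}$. This proves (11).

Now condition on the innovations, and consider the Gaussian process $\langle DF_w,\varepsilon'\rangle$ on $\mathcal W$. It vanishes at $w=0$. By (10) and (11), its canonical metric is dominated by the sum of two seminorms. Each corresponds to a linear image of $\mathcal W$ that lies in the absolute convex hull of at most $T$ points of norm at most $\Delta=\xi\sqrt{s/T}$. One image is in $\ell_\infty^{O(T)}$, and the other is in Euclidean space.

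Maurey's lemma [Carl (1985)] bounds the logarithm of the covering number of such a hull, at radius $u\le\Delta$, by $C(\Delta/u)^2\log^2T$. For $u<\Delta/T$ use instead the volume bound $T\log(1+C\Delta/u)$. By Dudley's inequality, the supremum of the absolute value of the process has conditional mean at most $C\Delta\log^2T$. Its conditional $\mathcal L^p$ norms have the same order, because it is a seminorm of a Gaussian vector. The lemma follows from (F2). ∎

## 6. Integration by parts on the retained lags

In proving Theorem 1 we may assume $N_3\le T$. Since $(N_1-1)^3\le6TN_3$, we then have $N_1\le CT^{2/3}$.

Call $\psi$ *admissible* if $|\psi|\le1$, its derivatives of each order are bounded, and $\partial\psi/\partial u_k=0$ whenever $|u_k|<a_k-1$. It is enough to bound $|\mathbb E\psi(U)-\mathbb E\psi(Z)|$ uniformly over admissible $\psi$. Indeed, total variation is determined by smooth compactly supported $\varphi$ with $|\varphi|\le1$. Each $\varphi\circ\mathcal T$ is a pointwise limit of admissible functions, obtained by smoothing the indicators just below the thresholds.

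Put
$$
\Lambda=\operatorname{diag}\big(\chi_{k,1}(U_{\tau,k})\big),\qquad W=\Lambda JJ^\top\Lambda+\mathrm{Id}-\Lambda^2 .
$$
The $k$th entry of $\Lambda$ and all its derivatives vanish unless $k\in\mathcal A=\mathcal A_\tau(2)$. By Lemma 4,
$$
\lambda(D^r\Lambda)=\max_k|D^r\chi_{k,1}(U_{\tau,k})|\prec1.
$$
Thus $\Lambda$ and $W$ are tame.

We have $JJ^\top=M\cos^2\tau+V\sin^2\tau$, and $V\ge c_0\eta\,\mathrm{Id}$ on the range of $\Lambda$. Hence $W\ge c\sin^2\tau\,\mathrm{Id}$ always. By Lemma 8, $\#\mathcal A\le T^{3/4}$ except with probability $O(T^{-\ell})$. Lemma 9 with $s=T^{3/4}$ therefore gives, uniformly in $\tau$,
$$
P\big(\lambda_{\min}(W)<c\big)=O(T^{-\ell})\quad\text{for every }\ell. \tag{12}
$$
For $\tau\ge T^{-7}$ these two bounds imply $\lambda(W^{-1})\prec1$. In this range $Q=J^\top\Lambda W^{-1}$ is therefore tame.

**Lemma 10.** *Let $\tau\ge T^{-7}$, let $\psi$ be admissible, and let $F$ be a smooth random tensor of order $q$. Then*
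$$
|\mathbb E\langle F,\nabla^q\psi(U_\tau)\rangle|\prec\|\Lambda^{\otimes q}F\|_{q,3/2}.
$$
*The constants do not depend on $\psi$ or $F$.*

*Proof.* Let $\phi$ be $\psi$ or any of its partial derivatives, and let $y=\nabla\phi(U_\tau)$. Admissibility gives $\Lambda y=y$. Hence $Wy=\Lambda JJ^\top y=\Lambda J\,D[\phi(U_\tau)]$, that is,
$$
\nabla\phi(U_\tau)=Q^\top D[\phi(U_\tau)]. \tag{13}
$$
By admissibility we may also replace $F$ by $\Lambda^{\otimes q}F$.

For any smooth tensor $F'$ of order $i$, let $Q$ act on its last index. By (13) and duality,
$$
\mathbb E\langle F',\nabla^i\psi(U_\tau)\rangle=\mathbb E\langle\delta(QF'),\nabla^{i-1}\psi(U_\tau)\rangle .
$$
By (F1), tameness and Hölder's inequality, $\|\delta(QF')\|_{r,p}\prec\|F'\|_{r+1,p'}$ whenever $1<p<p'$. Apply this $q$ times, with exponents between $1$ and $3/2$, and use $|\psi|\le1$. ∎

*Proof of Theorem 1.* First let $\tau\ge T^{-7}$, and use (7) with $n=9$. For $3\le q\le8$ we have $|D^r(\Lambda^{\otimes q}\kappa_q)|\le\xi|\kappa_q|_{\mathcal A}$. By Hölder's inequality and Lemmas 8 and 10, each of these terms of (7) is
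$$
O_\prec\big(\sqrt{(N_1+N_3)/T}\big).
$$

The entries of $\Lambda^{\otimes9}K_9$ and their derivatives vanish outside $\mathcal A^9$. By Lemma 5 they are uniformly $O_\prec(T^{-7/2})$. The last term of (7) is thus $O_\prec(T^{-7/2}N_1^{9/2})=O_\prec(T^{-1/2})$. Integrating in $\tau$ gives
$$
|\mathbb E\psi(U_{T^{-7}})-\mathbb E\psi(Z)|\prec\sqrt{(N_1+N_3)/T}. \tag{14}
$$

For $0<\tau\le T^{-7}$ we use the cutoff $\rho=\det W/\det(W+T^{-2}\mathrm{Id})$. Writing it as a product over eigenvalues shows that
$$
0<\rho\le1,\qquad\rho\,\lambda(W^{-1})\le T^2,\qquad1-\rho\le T^{-1}\lambda(W^{-1}).
$$
By (12), $\mathbb E(1-\rho^2)=O(T^{-1})$.

Identity (13) holds for every $\tau>0$. With a dot denoting $d/d\tau$, it gives
$$
\frac d{d\tau}\mathbb E[\rho^2\psi(U_\tau)]=\mathbb E\Big[\psi(U_\tau)\big\{2\rho\dot\rho+\delta(\rho^2Q\dot U_\tau)\big\}\Big].
$$
Any first derivative of $\rho$ has the form $\rho'=\rho\operatorname{tr}[\{W^{-1}-(W+T^{-2}\mathrm{Id})^{-1}\}W']$. So in $\dot\rho$ and in $D(\rho^2W^{-1})$, every factor $W^{-1}$ is matched by a factor $\rho$. Since $\max_k|\dot U_{\tau,k}|\prec1$, we obtain
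$$
\dot\rho\prec T^3,\qquad\lambda\big(D(\rho^2W^{-1})\big)\prec T^5,\qquad\|\dot U_\tau\|_{1,p}\prec T^{1/2}.
$$
By (F1), the derivative above is $O(T^6)$, uniformly in $\tau$ and $\psi$. Integrate it and let the lower endpoint tend to zero. This yields $|\mathbb E\psi(U_{T^{-7}})-\mathbb E\psi(U)|=O(T^{-1})$, which together with (14) proves the theorem. ∎

## 7. Failure of the approximation at low thresholds

*Proof of Theorem 2(ii).* Let $a=\sqrt TA_T$ and $m=\lfloor T/\log T\rfloor$. Consider the $m^2$ triples $(j,k,l)$ with
$$
m<j\le2m<k\le3m,\qquad l=j+k.
$$
The three members lie in disjoint ranges. By (3), $V_{ii}\to\sigma^2$ uniformly for $m<i\le5m$. Put $g_3=\gamma^{*3}(0)$. It is a positive multiple of the integral of the cubed spectral density, so $g_3>0$.

Call a triple *good* if both of the following hold:

- $|\mu_i|$ and $|V_{ii'}|$ are at most $T^{-1/2}\log^2T$ for all distinct members $i,i'$;
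- $\kappa_3(j,k,l)\ge g_3T^{-1/2}$.

All but $o(m^2)$ triples are good. For the first requirement, this follows from $\sum_i|\mu_i|\le C\sqrt T$ and the bound on the row sums of $V$.

For the second, use the partitions in the proof of Lemma 6. There are eight pairings. Two have the sign pattern $\pm(j+k-l)$, and by dominated convergence each contributes $T^{-1/2}(g_3+o(1))$. For the other six, the signed sum has modulus at least $2m$, so they contribute $o(T^{-1/2})$. By (9), the other partitions contribute $O(mT^{-1/2})$ in absolute value, summed over all triples.

Let $h$ be a smooth, odd, nondecreasing function that equals $0$ on $[0,a]$ and $1$ on $[a+1,\infty)$, with derivatives bounded uniformly in $T$. Define
$$
\Xi(u)=\sum_{(j,k,l)\ \mathrm{good}}h(u_j)h(u_k)h(u_l).
$$
Then $\Xi(U)$ and $\Xi(Z)$ are the same function of $\hat\Gamma_T$ and of $\Gamma_T^Z$, respectively.

*The means.* Let $I$ be a subset of a good triple. Let $\phi$ be a function of the coordinates in $I$ that is supported where they all have modulus at least $a$, and that is uniformly bounded together with its derivatives of each order. Let $Z_i^\circ$ be independent $N(0,V_{ii})$ variables. We claim that
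$$
\mathbb E\phi(U_\tau)=\mathbb E\phi(Z^\circ)+O_\prec\big(T^{-1/2-\beta\#I}\big). \tag{15}
$$
With $Z$ in place of $Z^\circ$, this follows from (7) with large $n$ and Lemma 7(ii). On the box used in that lemma, the densities of $(Z_i)_{i\in I}$ and $(Z_i^\circ)_{i\in I}$ have ratio $1+O_\prec(T^{-1/2})$. This proves (15).

Now apply (7), with large $n$, to $\psi(u)=h(u_j)h(u_k)h(u_l)$. The terms of order at least four are $O_\prec(T^{-1-3\beta})$. In the term of order three, apply (15) to the derivatives of $\psi$. Since $h$ is odd, only the derivative taken once in each variable has nonzero mean at $Z^\circ$. Hence
$$
\mathbb E\psi(U)-\mathbb E\psi(Z)=\kappa_3(j,k,l)\prod_{i\in\{j,k,l\}}\mathbb Eh'(Z_i^\circ)+O_\prec(T^{-1-3\beta}).
$$
Each factor $\mathbb Eh'(Z_i^\circ)$ is $T^{-\beta+o(1)}$. Summing over good triples gives
$$
\mathbb E\Xi(U)-\mathbb E\Xi(Z)\ge T^{3/2-3\beta-o(1)}. \tag{16}
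$$

*The fluctuations.* We have $\partial\Xi/\partial u_i=h'(u_i)\Xi_i(u)$. Here $\Xi_i$ is the sum of $h(u_{i'})h(u_{i''})$ over the pairs that complete $i$ to a good triple. These pairs are disjoint. So $|\nabla\Xi_i|^2$ is at most a constant times the number of pairs whose two coordinates both have modulus at least $a$.

At $U_\tau$ this number is $O_\prec(T^{1-2\beta})$. To see this, apply Lemma 7 and (6) to
$$
\Big\{1+\sum\chi_{i',0}(u_{i'})^2\chi_{i'',0}(u_{i''})^2\Big\}^{1/2},
$$
as in Lemma 8. Also $\mathbb E\Xi_i(U_\tau)\prec T^{1/2-2\beta}$ by (15). A second use of (6) gives $\Xi_i(U_\tau)\prec T^{1/2-\beta}$.

As in Lemma 8, only $O_\prec(T^{1-\beta})$ members $i$ of good triples have $h'(U_{\tau,i})\ne0$. Thus $|\nabla\Xi(U_\tau)|^2\prec T^{2-3\beta}$, and (6) yields
$$
\Xi(U_\tau)-\mathbb E\Xi(U_\tau)\prec T^{1-3\beta/2}. \tag{17}
$$

The exponent in (16) exceeds that in (17) by $(1-3\beta)/2>0$. The test that compares $\Xi$ with the midpoint of the two means therefore has both error probabilities tending to zero. ∎

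## 8. Conclusion

Under (A)–(C), the thresholded covariance matrix estimate has asymptotically the law given by Bartlett's normal model when $\beta>1/3$. When $\beta<1/3$, additive triples of lags separate the two laws. In the first range, every distributional question about $\hat\Gamma_T$ becomes a question about a normal vector with known mean and covariance. This includes the question of Xiao and Wu (2012) on the largest eigenvalue, although we have not computed that limit explicitly.

Two problems remain. Our bounds lose a factor $T^\epsilon$, so they do not settle the boundary case $\beta=1/3$. We also assume smoothness and all moments, which is more than is needed for rates of convergence. It would be interesting to know how the critical threshold changes for heavy-tailed series.
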